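# The Trade-off Between Randomness and Time in Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a forecaster of $d$ outcomes must randomize to reach a fixed $\ell_1$ calibration error $\varepsilon\in(0,2)$ quickly, against an adversary who sees its distribution in each round. Suppose each distribution is supported on $(\kappa+o(1))\ln d$ balls of radius $\delta$, where $\delta$ is at least inverse polynomial in $d$ and at most a suitable inverse power of $\ln d$. Let $\Lambda(\varepsilon)$ be the least Kullback–Leibler divergence between distributions at $\ell_1$ distance $\varepsilon$. The optimal number of rounds is $\exp(d^{1-\kappa\Lambda(\varepsilon)+o(1)})$ if $\kappa\Lambda(\varepsilon)<1$, and at most polynomial in $d$ if $\kappa\Lambda(\varepsilon)>1$. In terms of entropy, the threshold between polynomially many and $\exp(d^{1-o(1)})$ rounds is $(1-\varepsilon/2)\log_2\ln d$ bits per round. The lower bounds are unconditional, and hold already for weak calibration at precision $\delta$.

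## 1 Introduction

Each evening a forecaster assigns probabilities to $d$ possible kinds of weather. She is *calibrated* if the days that received any given forecast turn out, on average, as that forecast said [Daw82]. Foster and Vohra [FV98] showed that she can achieve this against any adversary by randomizing. Kakade and Foster [KF08] showed that an arbitrarily small random perturbation of a single forecast is enough. If the tests are continuous, which is called *weak* calibration, no randomness is needed at all. Their forecaster computes a fixed point in every round. Foster and Hart [FH21] develop the distinction between such procedures and those based on the minimax theorem.

Hazan and Kakade [HK12] proved that deterministic weak calibration to inverse polynomial error is impossible in polynomial time unless $PPAD\subseteq RP$. They suggested that fixed points are the source of the difficulty. They also asked whether randomized calibration can be efficient, and how many rounds either notion needs.

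Much is now known when randomization is unrestricted. For fixed error $\varepsilon$, Peng [Pen25] and Fishelson, Golowich, Mohri and Schneider [FGMS25] calibrate in $\mathrm{poly}(d)$ rounds by mixing $O(\log d)$ forecasts. Fishelson and Mohri [FM26] improved the number of rounds to $d^{O(1/\varepsilon)}$. Sharp exponents were found by Zou for the simplex (see [Tan27]) and by Tang [Tan27] for the cube and the Euclidean ball. These fast forecasters compute no fixed points.

We ask how much randomness it takes to escape the obstruction of [HK12]. Call a forecaster a *$(k,\delta)$-forecaster* if each of its distributions is supported on $k$ balls of radius $\delta$. The forecaster of [KF08] has $k=1$. Let $T(d,k,\delta,\varepsilon)$ be the least number of rounds in which a $(k,\delta)$-forecaster can guarantee error $\varepsilon$. Our main result, Theorem 2, has the following consequence.

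**Corollary 1.** *There is an absolute constant $A$ such that the following holds. Fix $\varepsilon\in(0,2)$ and $\kappa\ge0$. Let $d\to\infty$, with $1\le k=(\kappa+o(1))\ln d$ and $d^{-O(1)}\le\delta\le(\ln d)^{-A-1}$. If $\kappa\Lambda(\varepsilon)<1$, then*
$$T(d,k,\delta,\varepsilon)=\exp\big(d^{\,1-\kappa\Lambda(\varepsilon)+o(1)}\big).$$
*If $\kappa\Lambda(\varepsilon)>1$, then $T(d,k,0,\varepsilon)\le d^{O(1)}$.*

Here $\Lambda(\varepsilon)=\varepsilon^2/2+O(\varepsilon^4)$ is the optimal function in Pinsker's inequality. So the obstruction survives substantial randomization, and it disappears at $k\approx\ln d/\Lambda(\varepsilon)$. For example, a forecaster with half this many points needs $\exp(d^{1/2-o(1)})$ rounds, whatever its computing power.

Several ingredients come from earlier work.

- Lemma 5 is a variant of the hidden-path lower bounds for Brouwer fixed points [HPV89, Bab16, Rub16]. It uses a cone over a path, as in Lin and Sternfeld [LS85].
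- Its amplification in Lemma 6 resembles the repeated-game arguments for sparse equilibria in [FGK23, PR24].
- Our forecaster combines the procedure of [KF08] with the tree of [Pen25, FGMS25]. In the polynomial regime it is essentially their algorithm, and we use the be-the-leader analysis of [FGMS25].

The main new step is a family of random tests that turns a hard fixed point problem into an adversary against $k$ forecasts at once, with no loss in the exponent.

## 2 Calibration

We write $\|\cdot\|$ for the $\ell_1$ norm and $|\cdot|$ for the Euclidean norm. The simplex is $\Delta_d$, with $d\ge2$, and outcomes are identified with its vertices. For $S\subseteq[d]$, let $p(S)=\sum_{i\in S}p_i$.

In round $t$ the forecaster announces a finitely supported distribution $\mathcal D_t$ on $\Delta_d$. The adversary sees $\mathcal D_t$ and the past, and chooses an outcome $X_t$, possibly at random. The forecast $p_t\sim\mathcal D_t$ is then drawn with fresh randomness.

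**Strong calibration.** Here rounds are grouped by the value of the forecast.

**Definition 1.** The strong calibration rate is
$$C_T=\mathbb E\,\frac1T\sum_p\Big\|\sum_{t:\,p_t=p}(X_t-p)\Big\|.$$
The number $T(d,k,\delta,\varepsilon)$ is the least $T$ for which some $(k,\delta)$-forecaster has $C_T\le\varepsilon$ against every adversary. The $k$ balls are $\ell_1$ balls centered in $\Delta_d$, and they may change in every round.

**Weak calibration.** A *test family at precision $\delta$* consists of a finite set $V\subset\Delta_d$ and functions $\omega_v:\Delta_d\to[0,1]$ for $v\in V$, fixed in advance. We require that $\sum_v\omega_v=1$, and that $\omega_v(p)=0$ when $\|p-v\|>\delta$. This includes both the triangulated tests and the nearest-point indicators of [HK12].

**Definition 2.** The weak calibration rate for such a family is
$$W_T=\mathbb E\,\frac1T\sum_{v\in V}\Big\|\sum_{t=1}^T\omega_v(p_t)(X_t-p_t)\Big\|.$$

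The triangle inequality gives $W_T\le C_T\le2$. We prove lower bounds for $W_T$ and upper bounds for $C_T$, so each bound applies to both.

**The Pinsker function.** Let $\mathrm{kl}(b,a)$ be the divergence of Bernoulli$(b)$ from Bernoulli$(a)$, in nats. Following [Vaj70], define
$$\Lambda(\varepsilon)=\min_{0\le a\le1-\varepsilon/2}\mathrm{kl}(a+\varepsilon/2,\,a).$$
Data processing gives $\mathrm{KL}(\nu,\pi)\ge\Lambda(\|\nu-\pi\|)$ for all distributions $\nu,\pi$. The function $\Lambda$ is convex, since $\mathrm{kl}$ is jointly convex. Also $\Lambda(0)=0$ and $\Lambda(\varepsilon)\ge\varepsilon^2/2$. Hence $\Lambda$ is continuous, strictly increasing and superadditive on $[0,2)$.

## 3 Main Result

### 3.1 Randomness against time

**Theorem 2.** *There is an absolute constant $A$ such that the following holds for distinct $\varepsilon,\varepsilon'\in(0,2)$, with $C$ depending only on $\varepsilon,\varepsilon'$.*

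*(a) Let $\varepsilon'>\varepsilon$ and $0<\delta\le1/(Ck^A)$. If a $(k,\delta)$-forecaster guarantees $W_T\le\varepsilon$ for some test family at precision $\delta$, then*
$$\ln(2T)\ge d\,e^{-k\Lambda(\varepsilon')}/C.$$

*(b) Let $\varepsilon'<\varepsilon$ and $0<\delta\le1$. Then*
$$\ln T(d,k,\delta,\varepsilon)\le Ck^2\,\big\lceil d\,e^{-k\Lambda(\varepsilon')}\big\rceil\ln(d/\delta).$$
*If moreover $k\Lambda(\varepsilon')\ge\ln d$, then $T(d,k,0,\varepsilon)\le C^kd$.*

In particular, for any fixed $k$ and any fixed error below the trivial value $2$, weak calibration at a small enough constant precision takes $e^{\Omega(d)}$ rounds.

*Proof of Corollary 1.* Since $k=O(\ln d)$, the condition on $\delta$ in (a) holds for large $d$. The factor $k^2\ln(d/\delta)$ in (b) is $d^{o(1)}$. Letting $\varepsilon'$ tend to $\varepsilon$ from each side gives the first claim. For the second, fix $\varepsilon'<\varepsilon$ with $\kappa\Lambda(\varepsilon')>1$. ∎

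When randomness is measured by entropy, the transition is abrupt.

**Theorem 3.** *Fix $\varepsilon\in(0,2)$ and $\gamma\ge0$, and let $d\to\infty$. Consider forecasters for which every $\mathcal D_t$ has Shannon entropy at most $\gamma\log_2\ln d$ bits.*

- *If $\gamma>1-\varepsilon/2$, one of them guarantees $C_T\le\varepsilon$ with $T=d^{O(1)}$.*
- *If $\gamma<1-\varepsilon/2$, guaranteeing $W_T\le\varepsilon$ at precision $(\ln d)^{-A-1}$ requires $T\ge\exp(d^{1-o(1)})$.*

The method also gives the exact threshold in Euclidean space.

**Theorem 4.** *Let forecasts and outcomes lie in the Euclidean unit ball of $\mathbb R^d$, with errors and radii measured in the Euclidean norm. Fix $k$ and $\varepsilon>0$.*

- *If $\varepsilon>1/\sqrt k$, some $(k,0)$-forecaster guarantees $C_T\le\varepsilon$ with $T$ independent of $d$.*
- *If $\varepsilon<1/\sqrt k$, there are $c,\delta>0$, independent of $d$, such that a $(k,\delta)$-forecaster can guarantee $C_T\le\varepsilon$ only if $\ln(2T)\ge cd$.*

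### 3.2 The forecaster

The forecaster splits $[d]$ into $m$ nonempty blocks. It predicts the block using fixed points, and uses its $k$ balls to predict within blocks. Let $B_t$ be the vertex of $\Delta_m$ that records the block of $X_t$.

Fix integers $K,H,T_0$. For $1\le l\le k$, let $G_l$ be the grid of mesh $K^{-l}$ in $[0,1]^m$. Let $\omega^l(q)=(\omega^l_v(q))_{v\in G_l}$ be the law obtained by rounding each coordinate of $q$ to an adjacent grid value, independently and without bias. We use two facts.

- Since the grids are nested, rounding to $G_l$ and then to $G_{l-1}$ has law $\omega^{l-1}(q)$.
- $\|\omega^l(q)-\omega^l(q')\|\le2K^l\|q-q'\|$.

Let $T=H^{k-1}T_0$. The *$l$-intervals* partition $[T]$ into consecutive intervals of length $H^{k-l}T_0$.

> **Algorithm 1.** In round $t$:
>
> 1. For $v\in G_k$, let $R_v=\sum_s\omega_v^k(q_s)(B_s-q_s)$, summed over the earlier rounds of the current $k$-interval. Let $q_t$ be a fixed point of $q\mapsto\Pi\big(q+\sum_v\omega^k_v(q)R_v\big)$, where $\Pi$ is Euclidean projection onto $\Delta_m$.
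> 2. For $v\in[0,1]^m$, let $P_1(v)\in\Delta_d$ give block $j$ mass proportional to $v_j+3/K$, spread uniformly over the block.
> 3. For $2\le l\le k$ and $w\in G_{l-1}$, let $\bar X_l(w)$ be the average of the outcomes $X_s$ with weights $\omega^{l-1}_w(q_s)$. The average is over the completed $l$-intervals of the current $(l-1)$-interval, and is uniform if the total weight is zero. Set $P_l(v)=\sum_w\omega^{l-1}_w(v)\bar X_l(w)$.
> 4. Announce the law of $P_l(v)$, where $l$ is uniform in $[k]$ and $v\sim\omega^l(q_t)$.

The fixed point in step 1 exists by Brouwer's theorem. In step 4 we have $\|v-q_t\|\le mK^{-l}$, which gives $\|P_l(v)-P_l(q_t)\|\le2m/K$ for every $l$. So Algorithm 1 is a $(k,2m/K)$-forecaster. If $m=1$, then always $v=q_t=1$, and it is a $(k,0)$-forecaster.

## 4 Analysis

This section prepares the lower bound. We first build a map whose approximate fixed points are hard to find, and amplify it. We then use it to assign to each forecast a test on which that forecast has a low score. Finally we construct the tests. Query algorithms may be adaptive, randomized and computationally unbounded.

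### 4.1 Hiding fixed points

**Lemma 5.** *There are absolute constants $c\in(0,1)$ and $L$ with the following property. For every integer $Q\ge1$ and $\zeta\in(0,1)$, there are $N=O(Q^2/\zeta)$ and a random $L$-Lipschitz map $F$ on the Euclidean unit ball of $\mathbb R^N$. Its values are nonnegative unit vectors in $\mathbb R^N$ with at most three nonzero entries. For any algorithm making $Q$ queries to $F$, with probability at least $1-\zeta$ every query $x$ satisfies $\langle F(x),x\rangle\le1-c$.*

*Proof.* Let $n=2Q$, $\theta=1/100$ and $N=n+\lceil Qn/(\zeta\theta^2)\rceil$. Choose distinct standard basis vectors $f_0,\dots,f_n$ uniformly at random, and write $x_j=\langle x,f_j\rangle$. Let $\Gamma$ be the piecewise linear path on $[1,n]$ with $\Gamma(j)=f_j$. For $1\le j\le n$ put
$$y_j=\Big(x_j-\max\big(\{\theta\}\cup\{x_i:1\le i\le n,\ |i-j|\ge2\}\big)\Big)_+ .$$
Two indices at distance at least $2$ cannot both have $y_j>0$. Hence $y=\sum_jy_jf_j$ equals $\rho\,\Gamma(\tau)$, with $\rho=\|y\|$ and $\tau\in[1,n]$. Take $\tau=1$ if $\rho=0$. Define
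$$h=1-\min\{1,(\tau-3)_+\}\,(1-|5\rho-2|)_+,\qquad 
\tau^*=\begin{cases}1&\rho\le2/5,\\ \max\{1,\tau-3\}&2/5<\rho\le3/5,\\ \min\{n,\tau+2\}&\rho\ge4/5,\end{cases}$$
with $\tau^*$ interpolated linearly in $\rho$ on $[3/5,4/5]$. Set $G=(1-h)f_0+h\Gamma(\tau^*)$ and $F(x)=G/|G|$.

*The map is Lipschitz.* On each side of $\rho=2/5$, the vector $G$ is an $O(1)$-Lipschitz function of $(\rho,\tau)$. The two formulas agree at $\rho=2/5$: there $h=0$ if $\tau\ge4$, and both give $\tau^*=1$ if $\tau\le4$. Moreover $G=f_1$ whenever $\rho\le1/5$.

For two inputs $x,x'$, the vector $y-y'$ has at most four nonzero entries, so $|\rho-\rho'|\le\|y-y'\|\le8|x-x'|$. If $\rho>1/5$ and $\|y-y'\|<1/10$, then
$$\min\{1,|\tau-\tau'|\}\le\|\Gamma(\tau)-\Gamma(\tau')\|\le10\|y-y'\|<1.$$
Thus $G$ is locally $O(1)$-Lipschitz in $x$, and hence globally so on the ball. Since $|G|\ge1/\sqrt3$, the same holds for $F$.

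*Approximate fixed points lie at the end of the path.* The *depth* of $x$ is the largest $j\ge1$ with $x_j>\theta$, or $0$ if there is none. Suppose $x$ has depth at most $n-2$ and $|x-F(x)|\le\theta$. On the indices $1,\dots,n$, the vector $F(x)$ equals $(h/|G|)\Gamma(\tau^*)$. Outside the support of $\Gamma(\tau^*)$ we therefore have $x_j\le\theta$ and $y_j=0$. On that support, $y_j=(x_j-\theta)_+$. As $|G|\le1$, it follows that $\rho\ge h-4\theta$.

If $h=1$, then $\rho\ge4/5$ and $\tau^*=\tau+2$. If $h<1$, then $1/5<\rho<3/5$ and $\tau>3$, so $\tau^*\le\tau-2$. In both cases $y\ne0$, and its support is disjoint from that of $\Gamma(\tau^*)$. This is a contradiction. So every $x$ of depth at most $n-2$ has $|x-F(x)|>\theta$, and hence $\langle F(x),x\rangle\le1-\theta^2/2$.

*The end is hard to reach.* Consider a modified run in which query $i$ is answered as if $x_j=0$ for all $j>2(i-1)$. That answer depends only on the query and $f_0,\dots,f_{2i}$. So query $i$ depends only on the algorithm's coins and $f_0,\dots,f_{2(i-1)}$. It has at most $\theta^{-2}$ entries above $\theta$, so its depth exceeds $2(i-1)$ with probability at most $n\theta^{-2}/(N-n)\le\zeta/Q$. If this happens for no $i$, the modified run equals the true run, and all depths are at most $n-2$. ∎

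The next lemma lowers the correlation from $1-c$ to any $\zeta>0$, at polynomial cost.

**Lemma 6.** *For $Q\ge1$ and $\zeta\in(0,1/2)$, there are $N'$ with $\ln N'=O(\ln(1/\zeta)\ln(Q/\zeta))$ and a random $\zeta^{-O(1)}$-Lipschitz map $U$ on the unit ball of $\mathbb R^{N'}$. Its values are nonnegative unit vectors with at most $\zeta^{-O(1)}$ nonzero entries. For any algorithm making $Q$ queries to $U$, with probability at least $1-\zeta$ every query $z$ satisfies $\langle U(z),z\rangle\le\zeta$.*

*Proof.* Let $r=\lceil\ln(1/\zeta)/c\rceil$. Take $F$ from Lemma 5 for $rQ$ queries, and identify $\mathbb R^{N'}$ with $(\mathbb R^N)^{\otimes r}$. Set $Z_0=z$. For $l=1,\dots,r$, view $Z_{l-1}$ as a matrix whose rows are indexed by its first tensor factor. Let $x^l$ be its vector of Euclidean row norms, and let $u^l=F(x^l)$. Let $Z_l$ be the projection of $Z_{l-1}^\top u^l/(1-c)$ onto the unit ball. Define
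$$U(z)=u^1\otimes\dots\otimes u^r.$$
Each step $Z_{l-1}\mapsto Z_l$ is $(1+L)/(1-c)$-Lipschitz, so $U$ is $e^{O(r)}$-Lipschitz. Its values have at most $3^r$ nonzero entries.

One query to $U$ takes $r$ queries to $F$. Since $u^l\ge0$, the triangle inequality gives $|Z_{l-1}^\top u^l|\le\langle u^l,x^l\rangle$. On the event of Lemma 5 this is at most $1-c$, so no projection has any effect. Then $\langle U(z),z\rangle=(1-c)^rZ_r\le\zeta$. ∎

### 4.2 Selecting a test

Call a set of unit vectors *separated* if its pairwise inner products are at most $1/2$.

**Lemma 7.** *There is an absolute constant $A$ such that the following holds. Let $s,Q\ge1$ be integers, $0<\eta<1/10$ and $0<\xi\le\eta/s$. Then there is a finite set $M$ of unit vectors, with $\ln|M|\le\xi^{-A}\ln(2Q)$, that has the following property.*

*Let $\sigma_u$, for $u\in M$, be $1$-Lipschitz functions from a metric space $\mathcal P$ to $(-\infty,1]$, and let $\alpha\ge0$. Suppose that for every $p$, the set $\{u:\sigma_u(p)>\alpha\}$ contains no separated set of size $s$. Then there is a random map $u(\cdot):\mathcal P\to M$ such that:*

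1. *$|u(p)-u(p')|\le\xi$ whenever $\mathrm{dist}(p,p')\le\xi^A$.*
2. *For any algorithm making $Q$ queries to $u(\cdot)$, with probability at least $1-\eta$ every $p$ within $\xi^A$ of a query satisfies $\sigma_{u(p)}(p)\le\alpha+3\eta$.*

*Proof.* Apply Lemma 6 with $\zeta=\xi/4$, and let $n$ be its bound on the number of nonzero entries. Let $M$ be a $\zeta$-net inside the set of nonnegative unit vectors with at most $n$ nonzero entries. We can take $|M|\le(3N'/\zeta)^n$, which gives the size bound for large $A$.

For $p\in\mathcal P$, let $z(p)$ minimize, over the unit ball,
$$\Phi_p(z)=\eta|z|^2+\max_{u\in M}\big(\sigma_u(p)-2s\langle z,u\rangle\big).$$
Take a maximal separated subset of $\{u:\sigma_u(p)>\alpha\}$, and let $z^*$ be its sum divided by $s$. Then $|z^*|\le1$. By nonnegativity, $\langle z^*,u\rangle\ge0$ for all $u\in M$. By maximality, $2s\langle z^*,u\rangle\ge1$ whenever $\sigma_u(p)>\alpha$. Thus $\Phi_p(z^*)\le\alpha+\eta$, and so
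$$\sigma_u(p)\le\alpha+\eta+2s\langle z(p),u\rangle\quad\text{for all }u\in M.\tag{1}$$

Strong convexity gives $\Phi_p(z(p'))\ge\Phi_p(z(p))+\eta|z(p)-z(p')|^2$. Add the same inequality with $p$ and $p'$ exchanged, and use $|\Phi_p-\Phi_{p'}|\le\mathrm{dist}(p,p')$. This gives
$$|z(p)-z(p')|^2\le\mathrm{dist}(p,p')/\eta.$$
Recall that $\eta\ge\xi$. So for large $A$, points within distance $\xi^A$ satisfy both $|z(p)-z(p')|\le\zeta$ and $|U(z(p))-U(z(p'))|\le\zeta$.

Let $u(p)$ be a point of $M$ nearest to $U(z(p))$. Item 1 follows. A query to $u(\cdot)$ takes one query to $U$. On the event of Lemma 6, if $p$ is within $\xi^A$ of a query $p'$, then
$$\langle z(p),u(p)\rangle\le\langle z(p'),U(z(p'))\rangle+3\zeta\le\xi.$$
Now (1) gives item 2. ∎

### 4.3 Random tests

Fix $0<a<b<1$ and $0<\eta<1/10$. Let $I=\mathrm{kl}(b,a)$. Let $\varsigma^2$ be the variance, under Bernoulli$(b)$, of its log-likelihood ratio with respect to Bernoulli$(a)$. Set
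$$R=e^{kI+\varsigma\sqrt{k/\eta}},\qquad \lambda=\frac{\eta^2}{4R},\qquad \chi=\frac{2R}{\eta d},$$
$$s=\Big\lceil\frac2{\eta^2}\ln\frac4\lambda\Big\rceil,\qquad J=\Big\lceil\log_{3/2}\frac{4s^2}\lambda\Big\rceil,\qquad \xi=\frac\eta{\max\{s,J\}}.$$
Then $s$, $J$ and $1/\xi$ are $O(k)$, with constants depending on $a,b,\eta$.

**Lemma 8.** *Let $M$ be a finite set of unit vectors with*
$$(k+1+s)\ln(3|M|)\le\eta^2d/(24R).\tag{2}$$
*Then there are sets $S_u\subseteq[d]$, for $u\in M$, such that:*

1. *For any $u_1,\dots,u_k\in M$ there is $y\in\Delta_d$, with all entries at most $\eta\chi$, such that $y(S_u)\ge b-4\eta$ for every $u\in M$ within $\xi$ of some $u_j$.*
2. *If $q\in[0,\chi]^d$ and $\|q\|\le1$, then $\{u:q(S_u)>a+\eta\}$ contains no separated set of size $s$.*

*Proof.* We use random hyperplanes, as in [Cha02]. Independently for each $i\in[d]$, cut the sphere by $J$ independent uniform hyperplanes through the origin. Give each cell an independent Bernoulli$(a)$ label. Put $i\in S_u$ if the cell of $u$ has label $1$.

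One hyperplane splits two vectors with probability equal to their angle divided by $\pi$. So two vectors within distance $\xi$ lie in different cells with probability at most $J\xi/2\le\eta$. Two separated vectors share a cell with probability at most $(2/3)^J$.

*Item 1.* Fix $u_1,\dots,u_k$. For coordinate $i$, consider the distinct cells that contain some $u_j$. Let $L_i$ be the product over these cells of $b/a$ for label $1$, and of $(1-b)/(1-a)$ for label $0$. Then $L_i$ is the density of a probability measure $\tilde{\mathbb P}$. Under $\tilde{\mathbb P}$ the hyperplanes keep their law, and these cells have independent Bernoulli$(b)$ labels.

Given the hyperplanes, $\ln L_i$ has mean at most $kI$ and variance at most $k\varsigma^2$ under $\tilde{\mathbb P}$. Chebyshev's inequality gives $\tilde{\mathbb P}(L_i>R)\le\eta$. Let $L_i'=L_i\mathbf 1[L_i\le R]$. For any $u$ within $\xi$ of some $u_j$,
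$$1-\eta\le\mathbb EL_i'\le1,\qquad \mathbb E\big[L_i'\mathbf 1[i\notin S_u]\big]\le\tilde{\mathbb P}(i\notin S_u)\le1-b+\eta.$$
Both variables lie in $[0,R]$, have variance at most $R$, and are independent over $i$. By Bernstein's inequality, each of
$$\sum_iL_i'\ge(1-2\eta)d,\qquad\sum_{i\notin S_u}L_i'\le(1-b+2\eta)d$$
fails with probability at most $e^{-\eta^2d/(3R)}$. Suppose they hold for all such $u$, and let $y$ be proportional to $L'$. Its entries are at most $2R/d=\eta\chi$. Also $(1-2\eta)(1-y(S_u))\le1-b+2\eta$, so $y(S_u)\ge b-4\eta$.

*Item 2.* Fix a separated set of size $s$. Call $i$ *crowded* if it lies in more than $(a+\eta/2)s$ of the corresponding sets. By Hoeffding's inequality, this has probability at most
$$s^2(2/3)^J+e^{-s\eta^2/2}\le\lambda/2.$$
By Chernoff's bound, at most $\lambda d$ coordinates are crowded, except with probability $e^{-\lambda d/6}=e^{-\eta^2d/(24R)}$. In that case, for every admissible $q$, the average of $q(S_u)$ over the separated set is at most $a+\eta/2+\chi\lambda d=a+\eta$.

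There are at most $|M|^k+|M|^{k+1}+|M|^s$ failure events. By (2), their total probability is less than $1$. ∎

## 5 Proof of Theorem 2

The same exponent appears in both bounds for the following reasons.

- Suppose each of $k$ forecasts gives probability about $a$ to its own random test. Raising the frequency of all $k$ tests to $b$ costs $k\,\mathrm{kl}(b,a)$ nats. This leaves the adversary about $de^{-k\,\mathrm{kl}(b,a)}$ outcomes with which to hide a fixed point.
- Conversely, a level of Algorithm 1 with error $\varepsilon$ removes $\Lambda(\varepsilon)$ nats of uncertainty. So $k$ levels can handle blocks of size $e^{k\Lambda(\varepsilon)}$, and fixed points are needed only in dimension about $de^{-k\Lambda(\varepsilon)}$.

### 5.1 The lower bound

**Lemma 9.** *For $0<a<b<1$ and $0<\eta<1/10$, there is $C$ such that the following holds. Suppose*
$$0<\delta\le1/(Ck^A),\qquad \ln(2T)\le d\,e^{-k\,\mathrm{kl}(b,a)-C\sqrt k}.$$
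*Suppose also that every $\mathcal D_t$ puts mass at least $\beta$ on a union of $k$ balls of radius $\delta$. Then some adversary forces $W_T\ge2(\beta b-a)-21\eta$ for every test family at precision $\delta$.*

*Proof of Theorem 2(a).* Since $\Lambda$ is strictly increasing, we can choose $0<a<b<1$ with $2(b-a)>\varepsilon$ and $\mathrm{kl}(b,a)<\Lambda(\varepsilon')$. Choose $\eta$ with $2(b-a)-21\eta>\varepsilon$, and apply Lemma 9 with $\beta=1$. The quantity $k\,\mathrm{kl}(b,a)+C\sqrt k-k\Lambda(\varepsilon')$ is bounded above uniformly in $k$, which gives the claim. ∎

*Proof of Lemma 9.* Use the parameters of Section 4.3, and take $M$ from Lemma 7 with $Q=kT$. The left side of (2) is at most a polynomial in $k$ times $\ln(2T)$. So for large $C$, our hypotheses imply both (2) and $2\delta\le\xi^A$. Fix the sets of Lemma 8, and define
$$\sigma_u(p)=\sum_{i\in S_u}\min\{p_i,\chi\}.$$
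These functions are $1$-Lipschitz in $\ell_1$. By item 2 of Lemma 8, they satisfy the hypothesis of Lemma 7 with $\alpha=a+\eta$.

The adversary privately draws $u(\cdot)$ before play begins. In round $t$ it reads the $k$ centers from $\mathcal D_t$ and evaluates $u(\cdot)$ on them, obtaining $u_1,\dots,u_k$. It then draws $X_t$ from the distribution $y$ in item 1 of Lemma 8. The whole interaction is an algorithm making $kT$ queries to $u(\cdot)$.

If $\sigma_{u(p)}(p)\le a+4\eta$, let $S(p)=\{i\in S_{u(p)}:p_i\le\chi\}$. Otherwise let $S(p)=\emptyset$. In both cases $p(S(p))\le a+4\eta$.

For the analysis, draw $v_t\in V$ with probabilities $\omega_v(p_t)$. Pair the term of $W_T$ indexed by $v$ with the sign vector $2\cdot\mathbf 1_{S(v)}-\mathbf 1$. Since $\|p_t-v_t\|\le\delta$, we obtain
$$W_T\ge\frac2T\sum_t\mathbb E\big[X_t(S(v_t))-v_t(S(v_t))\big]-\delta.\tag{3}$$

Call round $t$ *good* if $\sigma_{u(p)}(p)\le a+4\eta$ for all $p$ within $2\delta$ of one of its centers. This event is determined before $X_t$ and $p_t$ are drawn. By Lemma 7 it has probability at least $1-\eta$.

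Consider such a point $p$ in a good round. Then $u(p)$ is within $\xi$ of some $u_j$, so $y(S_{u(p)})\ge b-4\eta$. At most $1/\chi$ coordinates have $p_i>\chi$, and each has $y_i\le\eta\chi$. Hence $y(S(p))\ge b-5\eta$.

Given $u(\cdot)$, the past and $\mathcal D_t$, the point $v_t$ is independent of $X_t$. It lies within $2\delta$ of a center with probability at least $\beta$. Therefore $\mathbb E\,X_t(S(v_t))\ge\beta b-6\eta$. Substituting in (3) and using $\delta\le\eta$ proves the lemma. ∎

### 5.2 The upper bound

*Proof of Theorem 2(b).* Put $\eta=(\varepsilon-\varepsilon')/4$ and $r=\min\{d,\lfloor e^{k\Lambda(\varepsilon')}\rfloor\}$. Run Algorithm 1 with $m=\lceil d/r\rceil$ blocks of size at most $r$, and with
$$K=\Big\lceil\frac{8m}{\eta^2\delta}\Big\rceil,\qquad H=\Big\lceil\frac{16N^2}{\eta^2}\Big\rceil,\qquad T_0=\Big\lceil\frac{8K^2kNd}{\eta^4}\Big\rceil.$$
Here $N$ bounds the number of grid points that can occur at any one level. We take $N=(K^k+1)^m$ if $m>1$, and $N=1$ if $m=1$.

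The radius is at most $\delta$. Since $m\le2\lceil de^{-k\Lambda(\varepsilon')}\rceil$, the horizon $T=H^{k-1}T_0$ obeys the first bound. If $k\Lambda(\varepsilon')\ge\ln d$, then $m=1$ and the radius is zero. We may then use $\delta=1$ in the definition of $K$, which gives $T\le C^kd$. It remains to prove $C_T\le\varepsilon$.

Fix the outcome sequence. Draw $t$ uniformly from $[T]$, and write $X=X_t$ and $B=B_t$. Draw $v^k\sim\omega^k(q_t)$, and then successively $v^{l-1}\sim\omega^{l-1}(v^l)$. Let $Y_l$ consist of $v^l$ and the $l$-interval containing $t$. Let $\nu_l$ be the law of $X$ given $Y_l$. The forecast $P_l=P_l(v^l)$ is a function of $Y_l$, so
$$\frac1T\sum_p\Big\|\sum_t\mathcal D_t(p)(X_t-p)\Big\|\le\frac1k\sum_{l=1}^k\mathbb E\|\nu_l-P_l\|.\tag{4}$$

*Looking one interval ahead.* For $l\ge2$, define $\bar X_l^+$ and $P_l^+$ like $\bar X_l$ and $P_l$, but include the whole current $l$-interval in the average. Put $P_1^+=P_1$.

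Fix an $(l-1)$-interval and $w\in G_{l-1}$. Let $\pi_h\in[0,1]$ be the probability that $v^{l-1}=w$, given that $t$ lies in its $h$-th subinterval. Let $\pi_{\le h}=\pi_1+\dots+\pi_h$. When $\pi_h>0$, the two averages at $w$ differ on that subinterval by at most $2\pi_h/\pi_{\le h}$. Moreover,
$$\sum_{h:\,\pi_h>0}\frac{\pi_h^2}{\pi_{\le h}}\le\int_0^H\min\{1,1/x\}\,dx=1+\ln H.$$
Summing over $w$ gives
$$\mathbb E\|P_l-P_l^+\|\le2N(1+\ln H)/H\le\eta.\tag{5}$$

*Levels $2,\dots,k$.* Write $\mathrm{Ent}$ for Shannon entropy in nats. Let $\mathcal L_l$ be the expected logarithmic loss of $P_l^+$ on $X$. Then
$$\mathcal L_l=\mathrm{Ent}(X\mid Y_l)+\mathbb E\,\mathrm{KL}(\nu_l,P_l^+).\tag{6}$$
For $l\ge2$, Jensen's inequality bounds $\mathcal L_l$ by the expected loss of $\bar X_l^+(v^{l-1})$.

Again fix an $(l-1)$-interval and $w$. On subinterval $h$, the point $\bar X_l^+(w)$ minimizes the total weighted loss of subintervals $1,\dots,h$. By induction on $h$, the cumulative loss of these minimizers is at most that of the best fixed forecast. This is the be-the-leader inequality, and it gives
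$$\mathcal L_l\le\mathrm{Ent}(X\mid Y_{l-1}).\tag{7}$$

*Level 1.* The fixed point in step 1 satisfies $\langle\sum_v\omega_v^k(q_t)R_v,\,B_t-q_t\rangle\le0$. As in [KF08], the potential $\sum_v|R_v|^2$ therefore grows by at most $2$ per round. Let $\mu$ be the law of $B$ given $Y_k$, and let $\bar q=\mathbb E[q_t\mid Y_k]$. Cauchy–Schwarz at the end of each $k$-interval gives
$$\mathbb E\|\mu-\bar q\|\le\sqrt{2mN/T_0}.$$

Both $v^1$ and $\bar q$ are within $1/K$ of $v^k$ in each coordinate, and $\|v^1\|\le1+m/K$. So $P_1$ gives each outcome in block $j$ probability at least
$$\frac{\bar q_j+1/K}{r(1+4m/K)}.$$
Since $\mu_j/(\bar q_j+1/K)\le1+K|\mu_j-\bar q_j|$, we get
$$\mathcal L_1\le\mathrm{Ent}(B\mid Y_k)+\ln r+\frac{4m}K+K\sqrt{\frac{2mN}{T_0}}\le\mathrm{Ent}(X\mid Y_k)+\ln r+\eta^2.\tag{8}$$
The last step uses that $B$ is a function of $X$.

*Summing the levels.* By (6), (7) and (8), the entropies cancel:
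$$\sum_{l=1}^k\mathbb E\,\mathrm{KL}(\nu_l,P_l^+)\le\ln r+\eta^2\le k\Lambda(\varepsilon'+2\eta).$$
The second inequality uses superadditivity and $\Lambda(2\eta)\ge2\eta^2$. Since $\Lambda$ is convex and strictly increasing, $\frac1k\sum_l\mathbb E\|\nu_l-P_l^+\|\le\varepsilon'+2\eta$. With (5), the left side of (4) is at most $\varepsilon'+3\eta$ for every outcome sequence.

*Sampling.* During a $k$-interval, all forecasts come from a set of at most $kN$ points known at its start. The arrays
$$\big((\mathbf 1[p_t=p]-\mathcal D_t(p))(X_t-p)\big)_p$$
are martingale differences with expected squared Euclidean norm at most $2$. Their sum over the interval has expected $\ell_1$ norm at most $\sqrt{2kNdT_0}\le\eta T_0$. Hence $C_T\le\varepsilon'+4\eta=\varepsilon$. ∎

### 5.3 Entropy and the Euclidean ball

*Proof of Theorem 3.* Suppose $\gamma>1-\varepsilon/2$. Choose $\phi$ with $1-\varepsilon/2<\phi<\min\{\gamma,1\}$. Theorem 2(b) gives a $(k,0)$-forecaster with $k=O(\ln d)$, polynomial horizon and rate $\varepsilon-2(1-\phi)$. Update it in every round. Use its forecast with probability $\phi$, and a fixed forecast otherwise. The entropy is at most $1+\phi\log_2k$, which is within the budget for large $d$.

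Rounds that use the fixed forecast contribute at most $2(1-\phi)$ to the rate. For the remaining rounds, the bound on (4) is multiplied by $\phi$, and the same sampling bound applies. The total is at most $\varepsilon$.

Now suppose $\gamma<1-\varepsilon/2$, and let $k=\lfloor\ln d/\ln\ln d\rfloor$. The atoms of $\mathcal D_t$ with mass below $1/k$ have total mass at most $\gamma\log_2\ln d/\log_2k=\gamma+o(1)$. There are at most $k$ other atoms. Choose constants $a,b,\eta$ with $2((1-\gamma)b-a)-21\eta>\varepsilon$. Apply Lemma 9 with $\beta=1-\gamma-o(1)$, noting that $k\,\mathrm{kl}(b,a)+C\sqrt k=o(\ln d)$. ∎

*Proof of Theorem 4.* For the upper bound, run Algorithm 1 with $m=1$, taking $P_1$ and all empty averages to be $0$. Repeat Section 5.2 with squared loss. Now $\nu_l$ is a conditional mean, and expected conditional variance replaces entropy in (6) and (7). Since $\mathcal L_1\le1$, we get $\sum_l\mathbb E|\nu_l-P_l^+|^2\le1$. Hence
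$$C_T\le\frac1{\sqrt k}+\frac{2(1+\ln H)}H+2\sqrt{\frac k{T_0}},$$
where the last term is the sampling error. Take $H$ and $T_0$ large.

For the lower bound, choose $\eta<1/10$ with $1/\sqrt k-8\eta>\varepsilon$. Let $s=\lceil2/\eta^2\rceil$, and choose $J$ with $(2/3)^J\le\eta^2/4$. Put $\xi=\eta^2/\max\{s,J\}$ and $\delta=\xi^A$. Take $M$ from Lemma 7 with $Q=kT$.

Use the cells of Lemma 8, now with uniform labels $\pm1/\sqrt d$. The $d$ labels of $u$ form a unit vector $g_u$. The expectation of $\langle g_u,g_{u'}\rangle$ is the probability that $u$ and $u'$ share a cell. Suppose $\ln(2T)<cd$ for a small $c=c(k,\eta)$. By Hoeffding's inequality and a union bound, we can fix the vectors so that all these inner products are within $\eta^2/4$ of their expectations. Then:

- every inner product is at least $-\eta^2$;
- separated pairs have $\langle g_u,g_{u'}\rangle\le\eta^2/2$;
- $|g_u-g_{u'}|\le2\eta$ whenever $|u-u'|\le\xi$.

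The average of $g_u$ over a separated set of size $s$ has norm at most $\eta$. So Lemma 7 applies to $\sigma_u(p)=\langle g_u,p\rangle$ with $\alpha=\eta$.

In each round, assign every atom of $\mathcal D_t$ to a ball containing it. Let $w_j$ be the mass assigned to ball $j$, and let $u_j$ be the value of $u(\cdot)$ at its center. The vector $x=\sum_jw_jg_{u_j}$ has $|x|^2\ge1/k-\eta^2$. The adversary plays $X_t=x/|x|$. Then $\mathbb E\langle g_{u(p_t)},X_t\rangle\ge1/\sqrt k-3\eta$, while Lemma 7 gives $\mathbb E\langle g_{u(p_t)},p_t\rangle\le5\eta$. Pairing the term of $C_T$ indexed by $p$ with $g_{u(p)}$ yields $C_T\ge1/\sqrt k-8\eta>\varepsilon$. ∎

## 6 Discussion and Open Problems

Weak and strong calibration are the two ends of one trade-off. A forecaster with $k$ small balls still faces a fixed point problem, of dimension roughly $de^{-k\Lambda(\varepsilon)}$, and it pays exponentially in that dimension. We leave three questions.

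- Does the trade-off persist at a small precision that is independent of $k$? Our lower bound needs $\delta\le1/\mathrm{poly}(k)$.
- What happens inside the critical window $k=(1+o(1))\ln d/\Lambda(\varepsilon)$?
- How large must $k$ be to attain the optimal polynomial number of rounds of an unrestricted forecaster?

## References

[Bab16] Y. Babichenko. Query complexity of approximate Nash equilibria. *J. ACM*, 2016.

[Cha02] M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

[Daw82] A. P. Dawid. The well-calibrated Bayesian. *JASA*, 1982.

[FGK23] D. J. Foster, N. Golowich and S. M. Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. *ICML*, 2023.

[FGMS25] M. Fishelson, N. Golowich, M. Mohri and J. Schneider. High-dimensional calibration from swap regret. arXiv:2505.21460.

[FH21] D. P. Foster and S. Hart. Forecast hedging and calibration. *J. Political Economy*, 2021.

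[FM26] M. Fishelson and M. Mohri. High-dimensional online calibration from harmonic weights. arXiv:2610.07740.

[FV98] D. P. Foster and R. Vohra. Asymptotic calibration. *Biometrika*, 1998.

[HK12] E. Hazan and S. M. Kakade. (weak) Calibration is computationally hard. *COLT*, 2012.

[HPV89] M. Hirsch, C. Papadimitriou and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.

[KF08] S. M. Kakade and D. P. Foster. Deterministic calibration and Nash equilibrium. *JCSS*, 2008.

[LS85] P.-K. Lin and Y. Sternfeld. Convex sets with the Lipschitz fixed point property are compact. *Proc. AMS*, 1985.

[Pen25] B. Peng. High dimensional online calibration in polynomial time. *FOCS*, 2025.

[PR24] B. Peng and A. Rubinstein. The complexity of approximate (coarse) correlated equilibrium for incomplete information games. arXiv:2406.02357.

[Rub16] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.

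[Tan27] J. Tang. Sharp bounds for high-dimensional online calibration. arXiv:2612.46695.

[Vaj70] I. Vajda. Note on discrimination information and variation. *IEEE Trans. Inform. Theory*, 1970.
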